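# Harnessing Spurious Features Without Complementarity: The Marginal Problem with Unknown Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Eastwood et al. (2023) proved that a predictor based on stable features, together with unlabeled data, determines the optimal use of unstable features in a new domain. Their theorem requires the two kinds of features to be conditionally independent given the label. We allow the unstable feature to depend on the stable one through an *unknown* function of it, which we call a context. We prove that the joint distribution is still identified for discrete contexts, for arbitrary contexts with additive noise, and for generic continuous contexts below a sharp dimension threshold. If the unstable feature takes $m$ values and the context has dimension $d$, generic identification holds exactly when $d<m-1$. For $k\ge2$ unknown contexts we also determine the minimax excess risk up to universal constants, including the cost of violated assumptions. It scales as $k^{4/3}n^{-1/3}$ in the number $n$ of unlabeled samples.

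## 1 Introduction

A feature whose relation to the label changes between domains can still be very predictive within each domain. Eastwood et al. [1] showed how to use such an *unstable* feature $X_U$ without test-domain labels, given a *stable* feature $X_S$ for which $P_{Y|X_S}$ is known. Their main theorem recovers $P_{X_S,X_U,Y}$ from $P_{X_S,Y}$ and $P_{X_S,X_U}$ under two conditions. The stable feature must be informative of $Y$, and the features must be *complementary*: $X_S\perp\!\!\!\perp X_U\mid Y$. Their Stable Feature Boosting (SFB) algorithm rests on this theorem, and they leave the weakening of complementarity to future work.

A small example shows what is at stake. Let a shape score $X_S$ be uniform on $[0,1]$, with $\Pr[Y=1|X_S]=X_S$. Let the color $X_U$ equal $Y$ when $X_S\in[\frac14,\frac34]$, and $1-Y$ otherwise. Shape alone gives 75% accuracy. SFB's adaptation step, with unlimited data, lowers this to $31/64\approx48\%$ (§6). A learner who knew where the color flips would reach 100%. Can such structure be discovered without labels, and can one be sure of having discovered the right structure?

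We show that it can under broad conditions. We assume that $X_S\perp\!\!\!\perp X_U\mid(Y,Z)$ for some function $Z$ of $X_S$, and that the stable prediction still varies when $Z$ is fixed. The learner is told neither the function nor its range.

**Structure and contributions.** After reviewing earlier work (§2) and setting up the problem (§3), we state the theorems (§4), instantiate the algorithm (§5), and give examples (§6) and open questions (§7). Full proofs are in the appendices.

- **Identification:** Theorem 4.5 solves the marginal problem with an unknown context, for any number of classes, and locates the dimension at which generic identification breaks down. The theorem of [1] is the case of a single context.
- **Optimal rates:** Theorem 4.6 gives matching upper and lower bounds for learning with $k$ unknown contexts. It allows an inexact stable predictor and approximate conditional independence.
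- **Algorithm:** Conditional maximum likelihood attains these bounds. It is also consistent for continuous contexts over compact classes (§5).

## 2 Related Work

**Adaptation with complementary features.** Conditional independence of two views underlies co-training [2] and SFB [1]. Lee et al. [3] allow it to hold approximately in self-supervised learning, but fit the final predictor with labels.

**Adjusting for known covariates.** The same identification problem arises in ecological regression [4] and in the study of latent groups observed through probability scores. The strongest results we know of condition on covariates *specified by the analyst*. McCartan et al. [5] do so for racial disparities. McCartan and Kuriwaki [6] identify group means under conditional mean-independence and positivity. They also give efficient estimators and test a linearity property that is necessary for their assumption. Kurbucz [7] identifies a latent-group effect when the score is not a function of the controls, and bounds the bias from miscalibration. We treat the case where nobody supplies a valid adjustment variable, and show when observable linearity is *sufficient* to validate one.

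**Unknown regimes and mixtures.** Hennig [8] identifies clusterwise linear regressions through a hyperplane-covering condition. Part (a) of Theorem 4.5 adapts his argument. Fan, Yao and Cai [9] study varying coefficients whose index is an unknown linear combination of the regressors. Yakowitz and Spragins [10] identify finite mixtures from a known linearly independent family, and Kitamura and Laage [11] study mixtures of regressions with nonparametric additive errors. In parts (b) and (c), the context may be nonlinear, and competing explanations need not share the form of the true one.

**Proof techniques.** Genericity through polynomial perturbations, and the accompanying dimension count, come from the embedding theory of Sauer, Yorke and Casdagli [12]. Our likelihood inequality is standard [13, 14], and our lower bound uses Assouad's method [15].

| Work | Dependence of $X_U$ on $X_S$ given $Y$ | Context supplied to the learner? |
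|---|---|---|
| SFB [1] | none | not applicable |
| Covariate adjustment [5, 6, 7] | through a context | yes |
| This paper | through a context | no |

## 3 Problem Setup: Unstable Features That Depend on Stable Ones

**Setup.** All distributions refer to one test domain. The features take values in standard Borel spaces $\mathcal X_S$ and $\mathcal X_U$, and $m=|\mathcal X_U|\ge2$ may be infinite. The label takes $K\ge2$ values. Write $P$ for the joint law and $\Delta\subset\mathbb R^K$ for the probability simplex.

By stability, the training domains supply $f_S(s)=\Pr[Y=\cdot\,|X_S=s]\in\Delta$. We put $F=f_S(X_S)$, and $T=F_1$ when $Y\in\{0,1\}$. Unlabeled data supply $P_{X_S,X_U}$. We call $P_{X_S,Y}$ and $P_{X_S,X_U}$ *the two marginals*.

A *hyperplane* is a set $\{t\in\mathbb R^K:\langle v,t\rangle=0\}$ with $v\ne0$. Densities of $F$ refer to Lebesgue measure on $\Delta$, under which hyperplanes are null. We write $\|\cdot\|_1$ for the total variation norm, so probability measures are at distance at most 2.

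A *mechanism* is a $K$-tuple $M=(M_y)_y$ of probability measures on $\mathcal X_U$. For $t\in\mathbb R^K$, put $Mt=\sum_yt_yM_y$. Evaluating on a set where two mechanisms differ shows that

$$M\ne N\quad\Longrightarrow\quad\{t:Mt=Nt\}\text{ is contained in a hyperplane.}\tag{3.1}$$

### 3.1 Harnessing unstable features *with* a known context

Suppose that $Z$ is a function of $X_S$ and that $X_S\perp\!\!\!\perp X_U\mid(Y,Z)$. Equivalently, there is a measurable family of mechanisms $M(z)$ such that

$$\Pr[Y=y,\,X_U\in A\mid X_S]=F_y\,M_y(Z)(A).\tag{3.2}$$

Summing over $y$ gives $P_{X_U|X_S}=M(Z)F$. Multiplying by $F$ and averaging given $Z$, we get

$$\mathbb E[F\,1\{X_U\in A\}\mid Z]=\Sigma_Z\,\big(M_y(Z)(A)\big)_y,\qquad\Sigma_Z:=\mathbb E[FF^\top|Z].\tag{3.3}$$

If $Z$ is known and $\Sigma_Z$ is invertible, this determines $P$. This is the covariate adjustment discussed in §2.

### 3.2 Harnessing unstable features *without* a known context

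One cannot simply adjust for everything: $Z=X_S$ always satisfies (3.2), but then $\Sigma_Z$ has rank one. We must search for a coarser variable that fits the unlabeled data. This raises three questions.

1. **Can a wrong context fit the data?** Two contexts might explain the same marginals and imply opposite uses of $X_U$.
2. **How rich can the context be?** In particular, can it be continuous?
3. **What does the search cost?** We would like to know both the sample complexity and the sensitivity to violated assumptions.

## 4 Theory: When Can the Context Be Left Unknown?

We begin with the replacements for complementarity and informativeness. All functions of $X_S$ below are measurable with values in a standard Borel space.

**Definition 4.1 (Context).** A function $Z$ of $X_S$ is a *context* if $X_S\perp\!\!\!\perp X_U\mid(Y,Z)$.

**Definition 4.2 (Informative within a variable).** $X_S$ is *informative within* a function $W$ of $X_S$ if at least one of the following holds.

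- **(I1)** $W$ takes $k$ values, each with positive probability, where $k$ is finite or countably infinite. For no $w$ is the law of $F$ given $W=w$ concentrated on a union of $k$ hyperplanes.
- **(I2)** For almost every $w$, the law of $F$ given $W=w$ has a density.

For binary labels and finite $k$, (I1) says that $T$ takes more than $k$ values within each context. Let $\mathcal P$ be the class of all laws that have a context within which $X_S$ is informative.

**Reduction to a marginal problem with unknown context.** The following notion of candidate depends only on the two marginals.

**Definition 4.3 (Candidate; identified).** A function $W$ of $X_S$ is a *candidate* if $X_S$ is informative within $W$ and $P_{X_U|X_S}=N(W)F$ a.s. for some measurable family of mechanisms $N(w)$. A law $P\in\mathcal P$ is *identified* if no other law in $\mathcal P$ has the same two marginals.

Substituting $N(W)$ into (3.2) turns a candidate into a law in $\mathcal P$ with the observed marginals, and every such law arises in this way. To prove identification, it therefore suffices to show that $N(W)=M(Z)$ a.s. for every candidate.

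Continuous contexts also require a notion of a typical family of mechanisms.

**Definition 4.4 (Generic Lipschitz mechanisms).** Let $d\ge1$ and $q=\min\{d+1,m-1\}$. Take any family of mechanisms $M^0(z)$, $z\in[0,1]^d$, that is Lipschitz in $\|\cdot\|_1$. Take any linearly independent finite signed measures $\nu_1,\dots,\nu_q$ of total mass zero. Let $V$ be the space of $q$-tuples $\theta$ of polynomials on $\mathbb R^d$ of degree at most $K(d+1)$, and put

$$M^\theta_y(z)=M^0_y(z)+\sum_{j=1}^q\theta_j(z)\,\nu_j .$$

Let $\Theta\subset V$ be the set on which all these measures are nonnegative. A statement holds for *generic Lipschitz $M$* if, for every such choice, it holds with $M=M^\theta$ for Lebesgue-almost every $\theta\in\Theta$.

The set $\Theta$ contains a neighborhood of $0$ whenever all $M^0_y(z)$ dominate a fixed positive multiple of $\sum_j|\nu_j|$. An arbitrarily small change of $M^0$ achieves this.

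### 4.1 Solving the marginal problem with unknown contexts

**Theorem 4.5 (Marginal problem with an unknown context).** *Let $Z$ be a context with mechanisms $M(z)$. Then $P$ is identified in each of the following cases.*

**(a) Discrete contexts.** *$Z$ satisfies (I1) and has no ties: $\Pr[Z\ne z,\ M(Z)F=M(z)F]=0$ for every $z$.*

**(b) Arbitrary contexts.** *$Z$ satisfies (I2), and the distinct measures among all the $M_y(z)$ are linearly independent. The second condition holds whenever $X_U=\mu(Y,Z)+\xi\in\mathbb R^p$ with $\xi$ independent of $(X_S,Y)$, for any measurable $\mu$ and any noise law.*

**(c) Generic continuous contexts.** *$Z\in[0,1]^d$ satisfies (I2), $d<m-1$, and $M$ is generic Lipschitz.*

*In these cases every candidate $W$ is a context, and*

$$\Pr[Y=y,\,X_U\in A\mid X_S]=F_y\,\Big(\Sigma_W^{-1}\,\mathbb E[F\,1\{X_U\in A\}\mid W]\Big)_y .\tag{4.1}$$

**(d) The threshold is sharp.** *If $Z\in[0,1]^d$, the pair $(Z,F)$ has a joint density, and $d\ge m-1$, then $P$ is not identified for generic Lipschitz $M$.*

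To recover the theorem of [1], take $Z$ and $W$ constant in (a). There are then no ties, and for binary labels (I1) says exactly that $X_S$ and $Y$ are dependent. With $\pi=\mathbb EF$, the pseudo-label confusion matrix of [1] is $\epsilon=\mathbb E[FF^\top]\operatorname{diag}(\pi)^{-1}$, which has positive determinant. Averaging (4.1) gives their bias correction $\Pr[Y=\cdot\,|X_U]=\epsilon^{-1}\mathbb E[F|X_U]$. Their combination rule then follows from Bayes' rule.

The gain in generality is easiest to see when $m<\infty$ and $F$ has a density. With $P_{X_S,Y}$ fixed, the complementary laws form a family with $K(m-1)$ parameters. The laws covered by (a) are *dense among all laws* in total variation. Indeed, round $P_{X_U|Y,X_S}$ to a fine grid and use the rounded mechanism as the context. Both (I1) and the absence of ties hold because hyperplanes are null.

Parts (c) and (d) say, for example, that two colors generically cannot accommodate a real-valued context, while three colors can. An unstable feature with infinitely many values can accommodate any finite dimension.

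*Proof sketch (full proof in App. A).* Think of each mechanism as the flat $\{(t,Mt):t\in\Delta\}$. The observed points $(F,P_{X_U|X_S})$ lie on the union of the true flats. By (3.1), a false flat meets each true flat in a small set. To carry an informative share of the data, it must therefore cross many true flats.

In (a), there are too few true flats. In (b), linear independence limits how many can be crossed. In (c), crossing $r$ true flats at prescribed points $t_1,\dots,t_r$ imposes $(r-K)(d+1)$ constraints on $rd$ unknowns, which is generically impossible once $r>K(d+1)$. In (d), the observed points fill a set of full dimension, which can be sliced into flats in many ways.

### 4.2 A minimax-optimal procedure for unsupervised adaptation

We now let $f_S:\mathcal X_S\to\Delta$ be any fixed predictor, not necessarily correct. A *hypothesis* $h$ is a measurable map from $\mathcal X_S$ to mechanisms. It *has $k$ contexts* if it takes at most $k$ values. It defines the law

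$$P_h(ds,y,du)=P_{X_S}(ds)\,f_{S,y}(s)\,h_y(s)(du).$$

Let $h_y(u|s)$ denote densities with respect to a common dominating measure. Such a measure exists for any finite class of hypotheses with finitely many contexts.

> **Algorithm 1: Likelihood adaptation.**
> **Input:** $f_S$, a finite class $\mathcal H$, and unlabeled i.i.d. data $(X_{S,i},X_{U,i})_{i=1}^n$.
> 1. For $h\in\mathcal H$, put $p_h(u|s)=\sum_yf_{S,y}(s)\,h_y(u|s)$.
> 2. Choose $\hat h\in\arg\max_{h\in\mathcal H}\prod_ip_h(X_{U,i}|X_{S,i})$.
> 3. **Return** $\hat c(s,u)=\arg\max_yf_{S,y}(s)\,\hat h_y(u|s)$.

We quantify informativeness by a condition that involves neither labels nor contexts:

$$\Pr\big[\,|\langle v,F\rangle|\le\tau\|v\|_\infty\big]\le B\tau\qquad\text{for all }v\ne0,\ \tau>0.\tag{4.2}$$

Taking $\tau=1$ shows that $B\ge1$. For binary labels, (4.2) holds if $T$ has a density bounded by $B/2$ (Lemma C.1). Write $\mathcal E_P(c)$ for the misclassification probability of $c$ under $P$ minus the Bayes risk.

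**Theorem 4.6 (Minimax excess risk).** *For $\delta\ge0$, let*

$$\rho=\Big(k^4B^2\big(\delta+\tfrac Ln\big)\Big)^{1/3}.$$

**(i)** *Suppose that (4.2) holds, that $\mathcal H$ consists of at most $2^L$ hypotheses with $k$ contexts, and that $\min_{h\in\mathcal H}\mathrm{KL}(P\|P_h)\le\delta$. Then Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E_P(\hat c)\le\mathbb E\|P-P_{\hat h}\|_1\le7\rho .$$

**(ii)** *Let $k\ge2$ and $L,n\ge1$ be integers, and let $B\ge4$. There exist $P_{X_S}$, $f_S$ and $\mathcal H$, with $K=m=2$, such that every learner using $n$ unlabeled samples has*

$$\mathbb E\,\mathcal E_P(\hat c)\ge\min\{1,\rho\}/544$$

*for some $P$ that satisfies the assumptions of (i) and for which $f_S$ is exact.*

Thus the dependence on each of $k,B,\delta,L,n$ is optimal in the worst case over classes. For $k=1$, the same proof gives the bound $9B\sqrt{\delta+L/n}$. Passing from one context to two therefore changes the worst-case rate from $n^{-1/2}$ to $n^{-1/3}$. The proofs are in Apps. B and C.

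## 5 Algorithm: Choosing the Hypothesis Class

In this section $m<\infty$.

**Discrete contexts.** Let $\mathcal G$ be a finite class of maps $\mathcal X_S\to\{1,\dots,k\}$, such as discretized decision trees. Let $\mathcal H(\mathcal G)$ consist of all $h=M\circ g$, where $g\in\mathcal G$ and every entry of every $M_y(z)$ is a positive multiple of $1/(m(n+1))$.

**Corollary 5.1.** *Under (4.2), for every law $P$, Theorem 4.6(i) holds for $\mathcal H(\mathcal G)$ with $L=\log_2|\mathcal G|+kKm\log_2(m(n+1))$ and*

$$\delta=\mathbb E\,\mathrm{KL}(P_{Y|X_S}\|F)+\min_{g\in\mathcal G}I\big(X_S;X_U\mid Y,g(X_S)\big)+\tfrac1n .$$

The first term measures the error of the stable predictor in the test domain. The second measures the dependence left after conditioning on the best available context.

**Growing classes.** No advance knowledge of the form of a discrete context is needed. Fix a countable algebra that generates the Borel sets of $\mathcal X_S$. Enumerate the maps to $\{1,\dots,k\}$ whose level sets lie in it, and let $\mathcal G_n$ contain the first $n$.

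**Corollary 5.2 (Consistency).** *Suppose that $f_S$ is exact. Then $\mathbb E\|P-P_{\hat h}\|_1\to0$ in each of the following cases.*

1. *$P$ has a context with at most $k$ values, (4.2) holds, and Algorithm 1 uses $\mathcal H(\mathcal G_n)$.*
2. *$P$ is identified, and Algorithm 1 uses classes $\mathcal H_n$ with $\log|\mathcal H_n|=o(n)$ and $\min_{h\in\mathcal H_n}\mathrm{KL}(P\|P_h)\to0$, whose laws $P_h$ all lie in one $\|\cdot\|_1$-compact subset of $\mathcal P$.*

The second case applies to the continuous contexts of Theorem 4.5(b, c).

## 6 Examples

**The color flip of §1.** Here $T=X_S$, and the class-wise pseudo-label accuracies of [1] are both $2/3$. Let $\sigma=1$ on $\{|T-\frac12|\le\frac14\}$ and $\sigma=-1$ elsewhere, so that $\Pr[X_U=1|T]=\frac12+\sigma(T-\frac12)$. Then $\Pr[X_U=1]=\frac12$ and $\mathbb E[\sigma(T-\frac12)^2]=-\frac1{16}$, which gives $\mathbb E[T|X_U=1]=\frac38$.

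SFB therefore estimates $\Pr[Y=1|X_U=1]$ as $\frac18$ and, symmetrically, $\Pr[Y=1|X_U=0]$ as $\frac78$. It predicts $1-X_U$ when $T\in(\frac18,\frac78)$ and follows the stable predictor elsewhere. Its accuracy is $\frac14+\frac14\cdot\frac{15}{16}=\frac{31}{64}$. By Corollary 5.2 with $k=B=2$, the accuracy of Algorithm 1 tends to 1.

**A grid of crossing mechanisms.** Let $Y,X_U\in\{0,1\}$, and describe a mechanism by the pair $(M_0(1),M_1(1))$. For integers $0\le i,j<a$, put $\alpha_i=i/(16a)$, $\beta_j=j/(16a^2)$, and

$$M^{\uparrow i}=(\tfrac14-\alpha_i,\ \tfrac34-\alpha_i),\qquad M^{\downarrow j}=(\tfrac34+\beta_j,\ \tfrac14+\beta_j).$$

Under these mechanisms, the probability of $X_U=1$ at $T=t$ is $\ell^\uparrow_i(t)=\frac14-\alpha_i+\frac t2$ or $\ell^\downarrow_j(t)=\frac34+\beta_j-\frac t2$. Hence

$$\ell^\uparrow_i(t)-\ell^\downarrow_j(t)=t-t_{ij},\qquad t_{ij}:=\frac12+\frac{ai+j}{16a^2}.\tag{6.1}$$

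**The conditions in (a) cannot be dropped.** Take $a=k$, and let $X_S=T$ be uniform on the $k^2$ points $t_{ij}$. One law uses $M^{\uparrow i}$ at $t_{ij}$, and another uses $M^{\downarrow j}$. Each has $k$ contexts, no ties, and $k$ values of $T$ per context. By (6.1), they share the two marginals. So "$k$ hyperplanes" cannot be replaced by "$k-1$ hyperplanes" in (I1).

For ties, split $\mathcal X_S$ into three parts of positive probability. On the first two, let $T$ be uniform and use $M^{\uparrow0}$ and $M^{\downarrow0}$ respectively. On the third, let $T=\frac12$. Using either mechanism on the third part gives a law that satisfies (I1), and the two laws have the same marginals.

## 7 Conclusion & Future Work

Stable predictions determine the optimal use of unstable features far beyond the complementary case. Under the conditions of Theorem 4.5, any informative context that fits the unlabeled data gives the correct joint law.

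**Rates and computation.** For continuous contexts we prove identification and consistency, but no rates. Algorithm 1 is an exhaustive search, and we have not evaluated practical approximations to it.

**Limits of any extension.** Our results do not explain the CE-DD experiment of [1]. In that model, the raw features $X_S$ and $X_U$ are independent. Its two marginals therefore equal those of a complementary law in which $X_U$ is pure noise. No reconstruction rule that extends the theorem of [1] can recover CE-DD from those marginals, so an explanation must use something else, such as the learned representation.

# Appendices

## A Proof of Theorem 4.5

For (a)–(c), fix a candidate $W$ with mechanisms $N(w)$. Then

$$M(Z)F=N(W)F\quad\text{a.s.}\tag{A.1}$$

We will show that $N(W)=M(Z)$ a.s. This gives identification, and (3.2) then shows that $W$ is a context. The matrix $\Sigma_W$ is a.s. invertible, since otherwise $F$ would be conditionally concentrated on a hyperplane. Equation (4.1) follows from (3.2) and (3.3) applied to $W$.

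### A.1 Proof of (a)

Let $Z$ take $k$ values. The $M(z)$ are distinct because there are no ties.

First we rule out that $W$ satisfies (I1) with $k'<k$ values. In that case some $M(z)$ would differ from every $N(w)$. By (A.1) and (3.1), given $Z=z$, the vector $F$ would lie in a union of $k'$ hyperplanes. This contradicts (I1) for $Z$.

So $W$ satisfies (I2), or it satisfies (I1) with $k'\ge k$ values. Either way, for almost every $w$, the law of $F$ given $W=w$ is not concentrated on $k$ hyperplanes. By (A.1) and (3.1), $N(w)$ must equal one of the $M(z)$.

Finally, on the event $N(W)=M(z)$, equation (A.1) gives $M(Z)F=M(z)F$. The absence of ties forces $Z=z$ a.s. on this event. Taking the countable union over $z$ gives $N(W)=M(Z)$ a.s. ∎

### A.2 A criterion for identification

Call a set $\mathcal M$ of mechanisms *$r$-rigid* if, for Lebesgue-almost every $(t_1,\dots,t_r)\in\Delta^r$, there do not exist distinct $M^1,\dots,M^r\in\mathcal M$ and a mechanism $N$ such that

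$$M^it_i=Nt_i\qquad(i=1,\dots,r).\tag{A.2}$$

**Lemma A.1.** *Suppose that $F$ has a density and that $M(Z)$ takes values in an $r$-rigid set. Then $N(W)=M(Z)$ a.s. for every candidate $W$.*

*Proof.* Conditioning on an event of positive probability preserves absolute continuity, so every candidate satisfies (I2). Let $\pi_w$ be the law of $X_S$ given $W=w$. For almost every $w$, under $\pi_w$, the vector $F$ has a density and $M(Z)F=N(w)F$ a.s. Fix such a $w$.

Draw $r$ independent points from $\pi_w$, with contexts $Z_i$ and stable predictions $t_i$. The tuple $(t_1,\dots,t_r)$ has a density on $\Delta^r$, and $M(Z_i)t_i=N(w)t_i$ for all $i$. By rigidity, the $M(Z_i)$ are a.s. not all distinct.

It follows that the law of $M(Z)$ under $\pi_w$ is concentrated on fewer than $r$ points. Otherwise, since the space of mechanisms is standard Borel, there would be $r$ disjoint sets of positive mass. The $r$ draws would then be distinct with positive probability.

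Let $M^*$ be any atom of this law. The event $M^*F=N(w)F$ has positive probability under $\pi_w$. Since $F$ has a density, (3.1) forces $M^*=N(w)$. Thus $M(Z)=N(w)$ holds $\pi_w$-a.s. ∎

In (b) and (c), condition (I2) implies that $F$ has a density. It remains to prove rigidity.

### A.3 Proof of (b)

Let $r=K^{2K}+1$. For almost every tuple in $\Delta^r$, all coordinates are positive and $t_1,\dots,t_K$ form a basis of $\mathbb R^K$. Suppose that (A.2) holds at such a tuple.

Let $\mathcal Q=\{M^i_y:i\le K,\ y\text{ a class}\}$, a set of at most $K^2$ measures. By linearity, $Nt\in\operatorname{span}\mathcal Q$ for every $t$. Hence $M^it_i\in\operatorname{span}\mathcal Q$ for every $i\le r$. The coefficients of $t_i$ are positive, so linear independence forces $M^i_y\in\mathcal Q$ for every $y$. At most $(K^2)^K<r$ mechanisms have this property, so the $M^i$ are not all distinct. This proves rigidity.

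In the additive model, all the $M_y(z)$ are translates of one law. Distinct translates are linearly independent (cf. [10]). Indeed, a vanishing linear combination gives

$$\mathbb E[e^{i\langle\omega,\xi\rangle}]\sum_jc_je^{i\langle\omega,\mu_j\rangle}=0\qquad\text{for all }\omega.$$

The first factor is nonzero near $0$. The analytic second factor therefore vanishes identically, and so all $c_j=0$. ∎

### A.4 Proof of (c)

Here $q=d+1$. Put $r=Kq+1$, so that the polynomials in $V$ have degree at most $r-1$. We show that $\{M^\theta(z):z\in[0,1]^d\}$ is $r$-rigid for almost every $\theta\in\Theta$.

**Reduction to finite dimension.** Since the $\nu_j$ are linearly independent, there are bounded measurable functions $\phi_1,\dots,\phi_q$ with $\int\phi_l\,d\nu_j=1\{j=l\}$. Define the Lipschitz $q\times K$ matrix function $\Gamma(z)$ by $\Gamma(z)_{ly}=\int\phi_l\,dM^0_y(z)$.

Suppose that (A.2) has a solution with distinct $M^i=M^\theta(z_i)$. Integrating the $\phi_l$ gives distinct $z_1,\dots,z_r$ and a matrix $C\in\mathbb R^{q\times K}$ such that

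$$\theta(z_i)=(C-\Gamma(z_i))\,t_i\qquad(i=1,\dots,r).\tag{A.3}$$

Let $\mathcal B\subset V\times\Delta^r$ be the set of $(\theta,\mathbf t)$ for which (A.3) has a solution with distinct $z_i$. It is the projection of a σ-compact set, so it is Borel. By Fubini's theorem, it suffices to show that for each fixed $\mathbf t$ the section $\mathcal B_{\mathbf t}\subset V$ is null.

**Interpolation.** For a tuple $\mathbf z$ of distinct points, the evaluation map $\theta\mapsto(\theta(z_i))_{i\le r}$ maps $V$ onto $\mathbb R^{qr}$. This is because the polynomial

$$\prod_{j\ne i}\frac{\langle z-z_j,\,z_i-z_j\rangle}{\|z_i-z_j\|^2}$$

has degree $r-1$, equals 1 at $z_i$, and vanishes at the other points. So, in a fixed basis of $V$, some $qr\times qr$ minor of the evaluation matrix is nonzero. The distinct tuples are therefore covered by countably many compact sets, on each of which one fixed minor is bounded away from zero.

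**Dimension count.** On each of these compact sets, solve (A.3) by Cramer's rule for the $qr$ coordinates of $\theta$ that belong to the minor. This expresses $\theta$ as a locally Lipschitz function of $\mathbf z$, $C$, and the remaining coordinates of $\theta$. The number of these variables is

$$rd+Kq+(\dim V-qr)=\dim V+Kq-r=\dim V-1.$$

A locally Lipschitz image of a subset of $\mathbb R^{\dim V-1}$ is null in $V$. Hence $\mathcal B_{\mathbf t}$ is contained in a countable union of null sets. ∎

### A.5 Proof of (d)

We use two standard facts [16, Ch. 3]. First, Lipschitz maps are differentiable almost everywhere. Second, if a Lipschitz map has a surjective differential almost everywhere on its domain, then preimages of null sets are null. The latter follows from the coarea formula.

Now $m<\infty$ and $q=m-1\le d$. The $\nu_j$ form a basis of the zero-sum vectors in $\mathbb R^m$. Let $\mathbb A$ be the affine space of vectors in $\mathbb R^m$ that sum to 1, and define the Lipschitz map

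$$\Phi_\theta:[0,1]^d\times\Delta\to\mathbb A\times\Delta,\qquad\Phi_\theta(z,t)=(M^\theta(z)t,\ t).$$

**The observed points have a density.** Fix $(z,t)$ with $M^0$ differentiable at $z$. In the basis $(\nu_j)$, the $z$-derivative of $M^\theta(z)t$ is a fixed $q\times d$ matrix plus $\nabla\theta(z)$. The linear map $\theta\mapsto\nabla\theta(z)$ is onto $\mathbb R^{q\times d}$, and $q\le d$. So this derivative has rank $q$ for almost every $\theta$.

By Fubini's theorem, for almost every $\theta$ the differential of $\Phi_\theta$ is surjective almost everywhere. Put $G=M^\theta(Z)F=P_{X_U|X_S}$. For such $\theta$, the pair $(G,F)=\Phi_\theta(Z,F)$ has a density on $\mathbb A\times\Delta$.

**Two different candidates.** The set $\Theta$ is convex, so its boundary is null and we may take $\theta$ in its interior. Adding small constants to $\theta$ keeps it in $\Theta$. Consequently all entries of all the $M^\theta_y(z)$ are at least some $\kappa>0$, and the same is true of $G$.

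Fix a class $y_0$ and let $\nu=(1,-1,0,\dots,0)$. For $\eta\in\{0,\kappa\}$, define

$$W=G-\eta F_{y_0}\nu,\qquad N_y(W)=W+\eta\,1\{y=y_0\}\,\nu .$$

Each $N_y(W)$ sums to 1 and differs from $G$ by at most $\kappa$ in every entry, so it is a probability vector. Also $N(W)F=G$. The pair $(W,F)$ is the image of $(G,F)$ under an invertible affine map, so it has a density and (I2) holds. Thus both choices of $\eta$ give candidates.

For $\eta=0$, the resulting law has $X_U\perp\!\!\!\perp Y\mid X_S$. For $\eta=\kappa$ it does not, because all $F_y$ are a.s. positive and $N_{y_0}(W)\ne N_y(W)$ for $y\ne y_0$. These are two distinct laws in $\mathcal P$ with the marginals of $P$. ∎

## B Proof of Theorem 4.6(i) and Its Corollaries

For hypotheses $h,h'$, put

$$D^2(h,h')=\mathbb E_{X_S}\|h(X_S)F-h'(X_S)F\|_1^2 .$$

The first lemma converts this observable distance into a distance between joint laws.

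**Lemma B.1.** *If $h$ and $h'$ have $k$ contexts and (4.2) holds, then*

$$\|P_h-P_{h'}\|_1^3\le6k^4B^2D^2(h,h').$$

*Proof.* Partition $\mathcal X_S$ into at most $k^2$ cells $C$ on which both hypotheses are constant. Let $p_C$ be the probability of $C$, and let $e_C=\max_y\|h_y-h'_y\|_1\le2$ on $C$. Then $\|P_h-P_{h'}\|_1\le\sum_Cp_Ce_C$.

Fix a cell with $e_C>0$. By the Hahn decomposition, there is a function $\phi$ with $|\phi|\le1$ such that the vector $v_y=\int\phi\,d(h_y-h'_y)$ has $\|v\|_\infty=e_C$. On $C$ we have $\|hF-h'F\|_1\ge|\langle v,F\rangle|$. By (4.2),

$$\Pr[X_S\in C,\ |\langle v,F\rangle|>\tau e_C]\ge p_C-B\tau .$$

Therefore

$$\mathbb E[1_C\langle v,F\rangle^2]\ge e_C^2\int_0^{p_C/B}2\tau(p_C-B\tau)\,d\tau=\frac{e_C^2p_C^3}{3B^2}\ge\frac{(p_Ce_C)^3}{6B^2}.\tag{B.1}$$

Sum over the cells. Hölder's inequality gives $(\sum_Cp_Ce_C)^3\le k^4\sum_C(p_Ce_C)^3$, which completes the proof. ∎

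For conditional densities $p,p'$, let $\mathsf H^2(p,p')=1-\mathbb E_{X_S}\int\sqrt{pp'}$. The Hellinger distance $\mathsf H$ satisfies the triangle inequality, and $\mathsf H^2\le\mathrm{KL}/2$ by Jensen's inequality. Applying Cauchy–Schwarz for each $s$ gives $D^2(h,h')\le8\mathsf H^2(p_h,p_{h'})$.

The next lemma is standard [13, 14] and does not restrict the number of contexts.

**Lemma B.2.** *Suppose that $h^*\in\mathcal H$ satisfies $\mathrm{KL}(P\|P_{h^*})\le\delta<\infty$. Then $P_{X_U|X_S}$ has a density $p$, and*

$$\mathbb E\,\mathsf H^2(p,p_{\hat h})\le\frac\delta2+\frac{\log|\mathcal H|}n .$$

*Proof.* The density exists because $P\ll P_{h^*}$. Put

$$\zeta_h=e^{n\mathsf H^2(p,p_h)}\prod_{i=1}^n\sqrt{(p_h/p)(X_{U,i}|X_{S,i})}.$$

Then $\mathbb E\zeta_h=e^{n\mathsf H^2}(1-\mathsf H^2)^n\le1$. Since $\hat h$ maximizes the likelihood,

$$n\mathsf H^2(p,p_{\hat h})-\frac12\sum_i\log(p/p_{h^*})(X_{U,i}|X_{S,i})\le\log\zeta_{\hat h}\le\log\sum_h\zeta_h .$$

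Take expectations. By Jensen's inequality, the right side has mean at most $\log|\mathcal H|$. By data processing, each log-ratio on the left has mean at most $\delta$. ∎

**Proof of Theorem 4.6(i).** Lemma B.2 and the triangle inequality give

$$\mathbb ED^2(\hat h,h^*)\le16\big(\mathbb E\,\mathsf H^2(p,p_{\hat h})+\mathsf H^2(p,p_{h^*})\big)\le16(\delta+L/n).$$

By Lemma B.1 and Jensen's inequality, $\mathbb E\|P_{\hat h}-P_{h^*}\|_1\le96^{1/3}\rho$. By Pinsker's inequality,

$$\|P-P_{h^*}\|_1^3\le2\|P-P_{h^*}\|_1^2\le4\delta\le4\rho^3 .$$

Since $96^{1/3}+4^{1/3}<7$, we obtain $\mathbb E\|P-P_{\hat h}\|_1\le7\rho$.

The classifier $\hat c$ is Bayes-optimal for $P_{\hat h}$. The risk of any classifier changes by at most $\frac12\|P-P_{\hat h}\|_1$ between $P$ and $P_{\hat h}$. Hence $\mathcal E_P(\hat c)\le\|P-P_{\hat h}\|_1$. ∎

For $k=1$ there is one cell, and (B.1) gives $\|P_h-P_{h'}\|_1\le\sqrt3\,B\,D(h,h')$. The bound then becomes $\sqrt{2\delta}+\sqrt{48}\,B\sqrt{\delta+L/n}\le9B\sqrt{\delta+L/n}$.

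**Proof of Corollary 5.1.** There are at most $(m(n+1))^m$ grid vectors, which gives the stated $L$.

For a probability vector $Q$, choose integers $c_u\ge\lfloor nmQ_u\rfloor+1$ that sum to $m(n+1)$. The grid vector $\tilde Q=c/(m(n+1))$ satisfies $Q\le(1+1/n)\tilde Q$. Hence $\mathrm{KL}(Q\|\tilde Q)\le1/n$.

For $h=M\circ g$ and $Z=g(X_S)$, the chain rule gives

$$\mathrm{KL}(P\|P_h)=\mathbb E\,\mathrm{KL}(P_{Y|X_S}\|F)+I(X_S;X_U|Y,Z)+\mathbb E\,\mathrm{KL}(P_{X_U|Y,Z}\|M_Y(Z)).$$

Choose $M$ on the grid so that the last term is at most $1/n$, and minimize over $g$. ∎

**Proof of Corollary 5.2.** In case 1, let $Z$ be the true context. For any discrete function $Z'$ of $X_S$,

$$I(X_S;X_U|Y,Z')=I(Z;X_U|Y,Z'),$$

which is at most the conditional entropy of $Z$ given $Z'$. A generating algebra approximates every Borel set in measure. So there are $g_n\in\mathcal G_n$ with $\Pr[g_n(X_S)\ne Z]\to0$. By Fano's inequality, the corresponding conditional entropy tends to zero. Corollary 5.1 now applies with $\delta\to0$ and $L/n\to0$.

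In case 2, every $P_h$ has the correct $(X_S,Y)$-marginal. By Lemma B.2, the $(X_S,X_U)$-marginal of $P_{\hat h}$ converges to that of $P$ in total variation, in probability.

Fix $\varepsilon>0$, and consider the laws in the given compact set that are at distance at least $\varepsilon$ from $P$. On this compact subset, the sum of the distances to the two marginals of $P$ is continuous. It is positive because $P$ is identified, so it is bounded away from zero. Thus $\Pr[\|P_{\hat h}-P\|_1\ge\varepsilon]\to0$. Convergence in mean follows because the distance is at most 2. ∎

## C Proof of Theorem 4.6(ii)

**Lemma C.1.** *If $K=2$ and $T$ has a density bounded by $B/2$, then (4.2) holds.*

*Proof.* By scaling and symmetry, assume that $\|v\|_\infty=1$ and $\langle v,F\rangle=1-cT$ with $0\le c\le2$. Consider the set $\{t\in[0,1]:|1-ct|\le\tau\}$. If $c\ge1$, its length is at most $2\tau$. If $c<1$, it is contained in $[1-\tau,1]$. ∎

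**Construction.** Use the grid of §6 with $a=\lfloor k/2\rfloor$. Put

$$\gamma=\max\{\delta,L/n\},\qquad\mu=\min\Big\{\frac1{16},\ \Big(\frac{a^4B^2\gamma}{224}\Big)^{1/3}\Big\},\qquad\eta=\frac{4\mu}{Ba^2}.$$

These choices give

$$7\mu\eta^2\le\gamma/2 .\tag{C.1}$$

Since $B\ge4$, we have $\eta\le1/(16a^2)$. So the $a^2$ windows $[t_{ij},t_{ij}+\eta)$ are disjoint and lie in $[\frac12,\frac9{16}]$.

Let $X_S=(T,\chi,J)$, where $\chi\sim\mathrm{Bernoulli}(\mu)$. Given $\chi=1$, let $T$ be uniform on the union of the windows. Given $\chi=0$, let $T$ be uniform on $[0,1]$. Let $J$ be uniform on $\{1,\dots,L\}$ and independent of $(T,\chi)$. Set $\Pr[Y=1|X_S]=f_{S,1}(X_S)=T$. The density of $T$ is at most $1+B/4\le B/2$, so (4.2) holds by Lemma C.1.

For $\omega\in\{0,1\}^L$, define $h_\omega$ as follows. On $\{\chi=0\}$, it equals $M^{\uparrow0}$. On $\{\chi=1\}$ with $T$ in window $(i,j)$, it equals $M^{\uparrow i}$ if $\omega_J=1$ and $M^{\downarrow j}$ if $\omega_J=0$. The class $\mathcal H=\{h_\omega\}$ has $2^L$ members, each with at most $2a\le k$ contexts.

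**Two estimates.** All probabilities in these mechanisms lie in $[\frac3{16},\frac{13}{16}]$. For $x'$ in this interval and any $x\in[0,1]$,

$$\mathrm{KL}(\mathrm{Bern}(x)\,\|\,\mathrm{Bern}(x'))\le\frac{(x-x')^2}{x'(1-x')}\le7(x-x')^2.\tag{C.2}$$

Next, if $T$ is in a window and $M_y(u)-M_{1-y}(u)=\frac12$, then

$$F_yM_y(u)-F_{1-y}M_{1-y}(u)=\tfrac14+(F_y-\tfrac12)\big(M_y(u)+M_{1-y}(u)\big)\ge\tfrac18 .$$

Call a mechanism *increasing* if $M_1(1)-M_0(1)=\frac12$, and *decreasing* if this difference is $-\frac12$. On the windows, the Bayes classifier predicts $u$ under an increasing mechanism and $1-u$ under a decreasing one. For each of the two values of $u$, any classifier disagrees with one of these rules, at a cost of at least $\frac18$. This proves the following.

> **(∗)** Suppose that one law uses increasing mechanisms, and another uses decreasing mechanisms, on a subset of $\{\chi=1\}$ of probability $p$. Then, for any classifier, this subset contributes at least $p/4$ to the sum of the two excess risks.

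**Case $\gamma=L/n$.** Let $\omega$ and $\omega'$ differ only in coordinate $l$. Their conditional laws of $X_U$ given $X_S$ differ only on $\{\chi=1,J=l\}$, which has probability $\mu/L$. By (6.1), the Bernoulli parameters there differ by at most $\eta$.

By (C.1) and (C.2), the KL divergence between the two $n$-sample laws is at most $7n\mu\eta^2/L\le\frac12$. By Pinsker's inequality, the minimum of the two sample densities has integral at least $\frac12$. By (∗), the expected contributions of $\{\chi=1,J=l\}$ under $\omega$ and $\omega'$ sum to at least $\mu/(8L)$.

Now average over $\omega$ and sum over $l$. Some law $P_{h_\omega}$ has expected excess risk at least $\mu/16$.

**Case $\gamma=\delta$.** Let $P=P_{h_{(1,\dots,1)}}$. Let $P'$ agree with $P$ on $\{\chi=0\}$. On $\{\chi=1\}$ with $T$ in window $(i,j)$, let $P'$ use $M^{\downarrow j}$ with $T-t_{ij}\in[0,\eta)$ added to both of its parameters. This is a valid decreasing mechanism.

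By (6.1), $P$ and $P'$ have the same two marginals. By (C.1) and (C.2),

$$\mathrm{KL}(P'\,\|\,P_{h_{(0,\dots,0)}})\le7\mu\eta^2\le\delta .$$

So both laws satisfy the assumptions of part (i), and unlabeled data cannot distinguish them. By (∗), one of them has expected excess risk at least $\mu/8$.

**Conclusion.** We have $a\ge k/3$, $\gamma\ge(\delta+L/n)/2$, and $81\cdot2\cdot224<34^3$. Hence $\mu\ge\min\{1,\rho\}/34$. In both cases the expected excess risk is at least $\mu/16\ge\min\{1,\rho\}/544$. ∎
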